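# Standardized Mutual Information on Hierarchical Clusterings: The Law of Its Selection Bias and an Exact Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The standardized mutual information (SMI) and the exact permutation p-value are used to choose fairly among clusterings with different numbers of clusters. Both calibrate one candidate at a time. We determine what they do when the candidates are the cuts of one hierarchy into $2,\dots,m$ clusters. We assume $N\ge 2m$ records and a random reference whose clusters each hold at least a fixed fraction of them. We also assume that the reference proportions are bounded away from being equal, in which case the hierarchy is arbitrary, or that a fixed fraction of the clusters in each cut are not singletons.

As $m\to\infty$, both criteria select between $m^s$ and $m^t$ clusters with probability of order $t-s$. The total variation distance from unbiased selection therefore tends to 1. Under a mild condition on cluster sizes the limiting probability is exactly $t-s$, and the winning score has a Gumbel limit. On balanced hierarchies with $m=o(N)$, the adjusted mutual information follows the far less biased arcsine law. Finally, we give a randomized matching rule that is exactly unbiased for every family of candidates and every sample size.

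## 1. Introduction

External validation often ends with a choice: several clusterings are compared with a reference, and the best scoring one is kept. The mutual information (MI) favours candidates with many clusters. The adjusted mutual information (AMI) of Vinh et al. (2009) subtracts the expected value under random permutations of the records. Romano et al. (2014) observed that equal means do not give equal chances of winning. They called this *selection bias* and proposed

$$\mathrm{SMI}=\frac{\mathrm{MI}-E[\mathrm{MI}]}{\sqrt{\mathrm{Var}(\mathrm{MI})}}.$$

In their simulations, SMI selects among independently generated clusterings almost uniformly.

Candidates computed from one dataset are rarely independent. A basic example is the choice of where to cut a dendrogram. To illustrate, build a hierarchy by repeatedly halving a largest cluster, and compare its cuts into $2,\dots,m$ clusters with an unrelated reference of 10 equal clusters. An unbiased rule picks at most $\sqrt m$ clusters with probability about $1/\sqrt m$. We prove that for SMI this probability tends to $1/2$. The exact p-value behaves in the same way, so a more accurate null distribution does not help.

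| Rule | Selected number of clusters $K$ |
|---|---|
| MI | $K=m$ is always a maximizer |
| AMI | $K/m$ tends to the arcsine law |
| SMI or exact p-value | $\ln K/\ln m$ tends to the uniform law on $[0,1]$ |
| Matching rule (Section 4.4) | $K$ is exactly uniform |

*Table 1. Selection under the null hypothesis in this example, for $m\to\infty$ and $m=o(N)$.*

Our contributions are the following. The first three use assumption (A) of Section 2.2.

i) We determine the selection law of SMI and of the p-value on the logarithmic scale, up to constant factors, for hierarchies of any shape (Theorem 1).

ii) Under a mild size condition, we find the exact limit laws of the selected cut and of its score (Theorem 2).

iii) On balanced hierarchies with $m=o(N)$, we show that standardizing increases the asymptotic bias of AMI (Theorem 3).

iv) We give an exactly unbiased rule for arbitrary dependent candidates, and bound the information it gives up (Theorem 4).

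## 2. Background and Related Work

### 2.1. Selection Bias and Nested Comparisons

Dobra & Gehrke (2001) advocated p-values as nearly unbiased split criteria. For clusterings, Romano et al. (2016) extended standardization to generalized entropies, and Klede et al. (2023a; 2023b) developed Monte Carlo approximations and a p-value adjustment. Gates & Ahn (2017) studied the choice of null model. These works concern the null distribution of a single comparison. Selection probabilities depend on the joint distribution of all the comparisons.

The closest mathematical work concerns nested tests. For fixed $m$ and large clusters, successive splits add asymptotically independent chi-square terms to the test statistic (Lancaster, 1949). Woodroofe (1982) connected nested model selection to arcsine laws. Darling & Erdős (1956) found the limit law of the largest standardized partial sum, and Fan (1996) applied it to sums of chi-square terms. Related results describe maximally selected binary splits (Miller & Siegmund, 1982; Csörgő & Horváth, 1997) and their attraction to the ends of the range (Cattaneo et al., 2022).

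The limit distributions in Theorems 2 and 3 are those suggested by this random walk picture. Our task is to prove such laws when both margins are fixed and the number of clusters grows. A general hierarchy can have mostly clusters of bounded size at every level, and its increments are then neither chi-square nor independent. Theorem 1 covers this case too.

### 2.2. Notation and Assumptions

The reference $\mathbf A$ has $r\ge2$ clusters of sizes $a_i$, and $p_i=a_i/N$. A *hierarchy* is a sequence $\mathbf B_1,\dots,\mathbf B_m$ in which $\mathbf B_1$ has one cluster and $\mathbf B_{k+1}$ splits one cluster of $\mathbf B_k$ in two. In the *permutation model* the hierarchy is fixed and the labels of $\mathbf A$ are permuted uniformly. Logarithms are natural.

For a set $S$ of $n$ records, $n_i$ of which have label $i$, put

$$Y_S=2\sum_i n_i\ln\frac{n_i}{np_i},\qquad Z_S=\Big(\frac{n_i-np_i}{\sqrt{np_i}}\Big)_{i\le r},\qquad Q_S=|Z_S|^2 .$$

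Then

$$G_k:=2N\cdot\mathrm{MI}(\mathbf A,\mathbf B_k)=\sum_{S\in\mathbf B_k}Y_S .$$

Write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. Let $\bar G_k=G_k-EG_k$ and $\mathrm{SMI}_k=\bar G_k/\|\bar G_k\|$, with $0/0=0$. The exact p-value $\pi_k$ is the null probability of a value at least as large as the observed $G_k$.

**Assumption (A).** For a fixed $\kappa>0$, we have $\min_i p_i\ge\kappa$ and $m\le N/2$, and at least one of the following holds:

- **(A1)** $\max_i p_i-\min_i p_i\ge\kappa$;
- **(A2)** each $\mathbf B_k$ has at least $\kappa k$ clusters that are not singletons.

Condition (A1) places no restriction on the hierarchy. The alternative is needed because a singleton has constant $Y_S$ when all $p_i$ are equal.

Under (A1) call every cluster *active*; otherwise call the non-singleton clusters active. The number $\nu_k$ of active clusters in $\mathbf B_k$ satisfies $\kappa k\le\nu_k\le k$.

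Limits are taken as $m\to\infty$ along any sequence of instances with the same $\kappa$. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. Note that $r\le1/\kappa$.

### 2.3. Probabilistic Tools

We use four published results. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function.

**(T1)** Let $f_j\ge0$ be functions of the restrictions of a uniform permutation to disjoint sets. Then $E\prod_jf_j\le\prod_j\|f_j\|$ (Carlen et al., 2006; for sets, Barthe et al., 2011, §4.2.2). Taking $f_j=e^{\varepsilon g_j}$ and $\varepsilon\to0$ gives $\mathrm{Var}\sum_j g_j\le2\sum_j\mathrm{Var}\,g_j$.

**(T2)** Let $\xi_j$ be independent centred vectors in $\mathbb R^M$, and put $b=M\delta^{-3}\sum_jE|\xi_j|^3$. Their sum can be coupled with a centred Gaussian vector of the same covariance so that the distance exceeds $3\delta$ with probability at most $C\sqrt b$. This is a weakened form of Yurinskii's coupling (Pollard, 2002, Ch. 10).

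**(T3)** For centred Gaussian vectors with unit variances, increasing the correlations makes the maximum stochastically smaller. Moreover, suppose that $M$ coordinates form two groups whose cross-correlations are at most $\rho\le1/2$ in absolute value. Then the joint distribution function of the two maxima is within $M^2\rho$ of the product of its marginals (Leadbetter et al., 1983, §4.2).

**(T4)** Let $\mathcal O$ be the centred stationary Gaussian process with covariance $e^{-|t|}$. As $u\to\infty$, we have $\Pr(\sup_{[0,1]}\mathcal O>u)\sim u\varphi(u)$. Also $\Pr(\sup_{[0,T]}\mathcal O\le u)\to e^{-\tau}$ whenever $Tu\varphi(u)\to\tau\in(0,\infty)$ (Leadbetter et al., 1983, Ch. 12).

We also use two elementary facts. The first is

$$\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|\le\frac{2\|f-g\|}{\|g\|}.\tag{1}$$

The second is dyadic chaining. If $\|F_l-F_k\|_4\le b\sqrt{l-k}$ on an integer interval of length $n$, then

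$$\big\|\max_{k,l}|F_l-F_k|\big\|_4\le 2\sum_{2^j\le n}(n/2^j)^{1/4}\,b\,2^{j/2}\le Cb\sqrt n.\tag{2}$$

## 3. Mutual Information along a Hierarchy

We compare the permutation model with the *independent model*, in which the labels $X_1,\dots,X_N$ are independent with law $p$. Let $\mathcal N$ be their vector of total counts. Section 3.1 studies one cluster, Section 3.2 bounds variances and correlations, and Section 3.3 gives a joint Gaussian approximation. Assumption (A) holds throughout.

### 3.1. The Contribution of One Cluster

In the independent model, the Hoeffding (1948) decomposition for a set $S$ of size $n$ reads

$$Y_S-EY_S=\sum_{x\in S}h_n(X_x)+W_S,$$

where $h_n$ is centred and $W_S$ collects the orthogonal components of order at least two.

**Lemma 1.**

*(a) In both models, $0\le Y_S\le2Q_S$, $Ee^{cQ_S}\le C$ and $\|Y_S-Q_S\|\le C/\sqrt n$.*

*(b) We have $\max|h_n|\le C/n$ and $\|W_S\|\le C$. If $n\ge2$ then $\|W_S\|\ge c$. Under (A1), $\|h_1\|\ge c$.*

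*(c) In the independent model, for $D\subseteq S$,*

$$\|E[W_S|X_D]\|\le\frac{|D|}n\|W_S\|,\qquad \|E[Y_S|X_D]-EY_S\|\le \frac{C|D|}n,\qquad \|E[W_S|\mathcal N]\|\le \frac{Cn}N.$$

*Proof.* (a) The bound $Y_S\le2Q_S$ follows from $\ln x\le x-1$. The exponential moment follows from Hoeffding's (1963) inequality, which holds with and without replacement. For $u\ge-1$,

$$\big|2\big((1+u)\ln(1+u)-u\big)-u^2\big|\le|u|^3 .$$

Taking $u=n_i/(np_i)-1$ gives $|Y_S-Q_S|\le CQ_S^{3/2}/\sqrt n$.

(b) Write $Z_x=Z_{\{x\}}$. These vectors are centred, and their covariance is a projection of rank $r-1$. We have

$$Q_S=\frac1n\sum_{x\in S}|Z_x|^2+Q_S^\circ,\qquad Q_S^\circ=\frac1n\sum_{x\ne y\in S}\langle Z_x,Z_y\rangle .$$

The first sum has variance at most $C/n$, so (a) gives

$$\|Y_S-EY_S-Q_S^\circ\|\le C/\sqrt n.\tag{3}$$

The variable $Q_S^\circ$ is purely of order two and has variance $2(r-1)(1-1/n)$. Hence $n\|h_n\|^2\le C/n$, and $\|W_S\|\ge1$ for $n\ge C$. Since $p_i\ge\kappa$, the maximum norm of $h_n$ is comparable to its $L^2$ norm.

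For each remaining $n\ge2$, the function $Y_S$ is strictly convex in the counts, so $W_S\neq0$. Continuity in $p$ and compactness give a uniform lower bound. Finally, $h_1(i)$ equals $-2\ln p_i$ up to a constant, which gives the last claim.

(c) Conditioning on $X_D$ multiplies the squared norm of the order-$j$ component by $\binom{|D|}j/\binom nj\le(|D|/n)^j$. Conditioning on $\mathcal N$ averages over all permutations of the records, and multiplies it by $\binom nj/\binom Nj\le(n/N)^j$. Both operations keep different orders orthogonal. The linear part of $E[Y_S|X_D]$ has norm at most $C\sqrt{|D|}/n$. □

### 3.2. Variances and Correlations

In the independent model define

$$T_k=\sum_{S\in\mathbf B_k}(Y_S-EY_S),\qquad \bar h_k=\frac1N\sum_{S\in\mathbf B_k}|S|\,h_{|S|},\qquad L_k=\sum_{x=1}^N\bar h_k(X_x),\qquad U_k=T_k-L_k .$$

By Lemma 1(b), $\max|\bar h_k|\le Ck/N$ and $\|L_k\|\le Ck/\sqrt N$. Subtracting $L_k$ accounts for the fixed margins, as the next lemma shows.

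**Lemma 2.** *For $k<l$ we have $\|\bar G_l-\bar G_k\|_4\le C\sqrt{l-k}$. For all $k$ we have $\|U_k\|\ge c\sqrt k$. The two models can be coupled so that $\|\bar G_k-U_k\|\le Ck^{7/16}$ for all $k$.*

*Proof.* *Increments.* For any $j$ disjoint sets in the permutation model, (T1) and Lemma 1(a) give

$$E\exp\Big(\theta\sum_S(Y_S-EY_S)\Big)\le e^{C\theta^2j}\qquad(|\theta|\le c).\tag{4}$$

So the centred sum has $L^4$ norm at most $C\sqrt j$. Passing from $\mathbf B_k$ to $\mathbf B_l$ removes at most $l-k$ clusters and adds at most $2(l-k)$. Apply the bound to each of these two families.

*Variance.* Let $S_k(x)$ be the cluster of $\mathbf B_k$ containing $x$. By orthogonality,

$$\|U_k\|^2=\sum_{S\in\mathbf B_k}\|W_S\|^2+\sum_x\|h_{|S_k(x)|}-\bar h_k\|^2 .$$

Fix a small $\delta<\min(\kappa,1/2)$. If at least $\delta k$ clusters are not singletons, the first sum is at least $c\delta k$. Otherwise (A1) holds, and the number $s$ of singletons lies in $[k/2,N/2]$. Then $\|\bar h_k-(s/N)h_1\|\le C\delta$, so $\|h_1-\bar h_k\|\ge\|h_1\|/2-C\delta\ge c$. The second sum is therefore at least $ck$.

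*Coupling.* Draw $\mathcal N$. Form $N$ pairs of labels whose first entries have counts $\mathcal N$ and whose second entries have counts $(a_i)$, with the least possible number $d$ of mismatched pairs. Assign the pairs to the records in uniformly random order. The first entries $X$ follow the independent model. The second entries $X'$ follow the permutation model and are independent of $\mathcal N$. Also $Ed^2\le CN$.

Let $F$ count the mismatches in a set $S$ of size $n$. It is hypergeometric given $\mathcal N$, so

$$EF\le Cn/\sqrt N,\qquad EF^2\le C(n/\sqrt N+n^2/N).$$

Use primes for quantities computed from $X'$. If $n\le N^{1/4}$, then

$$E(Y_S-Y_S')^2\le C\Pr(F>0)^{1/2}\le CN^{-1/8}.$$

If $n>N^{1/4}$, use $|Z_S-Z_S'|\le CF/\sqrt n$ to obtain

$$E(Q_S-Q_S')^2\le E\big[|Z_S-Z_S'|\,(|Z_S|+|Z_S'|)^3\big]\le C\big(N^{-1/4}+\sqrt{n/N}\big),$$

and pass from $Q$ to $Y$ by Lemma 1(a). Summing over the clusters gives

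$$\sum_{S\in\mathbf B_k}E(Y_S-Y_S')^2\le C(kN^{-1/8}+\sqrt k)\le Ck^{7/8}.$$

Apply the variance form of (T1) to $\sum_S(Y_S-Y_S')$, conditionally on $\mathcal N$. This yields

$$\|T_k-E[T_k|\mathcal N]-\bar G_k\|^2\le Ck^{7/8}.$$

Finally, $E[T_k|\mathcal N]-L_k=\sum_SE[W_S|\mathcal N]$ has norm at most $C$ by Lemma 1(c). □

The next lemma shows that, whatever the shape of the hierarchy, correlations decay on the scale of $\ln k$.

**Lemma 3.** *We have $ck\le\|T_k\|^2\le Ck$. For $k<l$, the correlation $\rho_{kl}$ of $T_k$ and $T_l$ satisfies*

$$1-\rho_{kl}\le C\,\frac{l-k}l,\qquad |\rho_{kl}|\le C\sqrt{\frac kl},\qquad 1-\rho_{kl}^2\ge c\,\frac{\nu_l-\nu_k}l .$$

*Proof.* The summands of $T_k$ are independent with variances at most $C$, and each active cluster contributes at least $c$. This bounds $\|T_k\|$. Counting the changed clusters gives $\|T_l-T_k\|^2\le C(l-k)$, and (1) gives the first inequality.

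By Lemma 1(c), $|\mathrm{Cov}(Y_S,Y_D)|\le C|D|/|S|$ for $D\subseteq S$. Summing gives $|\mathrm{Cov}(T_k,T_l)|\le Ck$, and hence the second inequality.

For the third, fix $\tau\in\mathbb R$ and $S\in\mathbf B_k$. Let $D$ range over the clusters of $\mathbf B_l$ inside $S$, and put $s_D=|D|/|S|$. Projecting onto sums of functions of the separate $X_D$ gives

$$\mathrm{Var}\Big(\sum_DY_D-\tau Y_S\Big)=\sum_D\mathrm{Var}\big(Y_D-\tau E[Y_S|X_D]\big)+\tau^2\Big(\|W_S\|^2-\sum_D\|E[W_S|X_D]\|^2\Big).$$

By Lemma 1, the last term is at least $c\tau^2\sum_Ds_D(1-s_D)$.

Set aside one largest part. Every other part has $s_D\le1/2$. If such a part is active, it contributes at least

$$(c-Cy)_+^2+cy^2,\qquad y=|\tau|s_D,$$

which is bounded below by a positive constant for all $y\ge0$. Over all $S$, at most $\nu_k$ active parts are set aside. Different $S$ are independent, so $\|T_l-\tau T_k\|^2\ge c(\nu_l-\nu_k)$. The minimum of the left side over $\tau$ is $(1-\rho_{kl}^2)\|T_l\|^2$. □

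### 3.3. Joint Gaussian Approximation

Let $\Gamma(f)$ be a centred Gaussian family, linear in the centred function $f$ of $X$, with $E[\Gamma(f)\Gamma(g)]=E[fg]$.

**Lemma 4.** *For any $M$ levels in $[k_0,m]$, there is a coupling in which*

$$\Pr\Big(\max_k\Big|\mathrm{SMI}_k-\frac{\Gamma(U_k)}{\|U_k\|}\Big|>6k_0^{-1/24}\Big)\le CM^2k_0^{-1/24},$$

*where the maximum is over these levels. In particular,*

$$\sup_x|\Pr(\mathrm{SMI}_k\ge x)-\Phi(-x)|\le Ck^{-1/24}.\tag{5}$$

*Proof.* One cluster may contain most of the later splits, so no single cut need divide the problem into small independent parts. We construct such a division by removing a few clusters.

We may assume $k_0\ge C$. Put $\theta=k_0^{-1/2}$. A *node* is a cluster of the hierarchy or a single record. Call a node *heavy* if it has more than $\theta N$ records, or if it contains more than $\theta k$ clusters of $\mathbf B_k$ for one of the $M$ levels. Call it *light* otherwise.

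Single records are light, and so is any node inside a light node. Any two nodes are nested or disjoint, so the maximal light nodes $P$ partition the records. Each cut has at most $(M+1)/\theta$ heavy clusters.

Define independent vectors $\xi_P\in\mathbb R^M$ by

$$\xi_{P,k}=\frac1{\|U_k\|}\Big(\sum_{S\in\mathbf B_k,\ S\subseteq P}(Y_S-EY_S)-\sum_{x\in P}\bar h_k(X_x)\Big).$$

Their sum omits only the heavy clusters, so

$$\Big\|\frac{U_k}{\|U_k\|}-\sum_P\xi_{P,k}\Big\|^2\le\frac{CM}{\theta k}\le CM\theta .\tag{6}$$

Let $w_{P,k}\le\theta$ be the fraction of the clusters of $\mathbf B_k$ that lie in $P$. Fourth moments of independent sums give

$$E|\xi_{P,k}|^3\le C\big(w_{P,k}^{3/2}+(|P|/N)^{3/2}\big).$$

Hence $\sum_PE|\xi_P|^3\le CM^{3/2}\theta^{1/2}$. Apply (T2) with $\delta=k_0^{-1/24}$. Its failure probability is at most $CM^{5/4}k_0^{-1/16}$. Extend the resulting Gaussian vector to the family $\Gamma$.

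Three errors remain: the error (6), its Gaussian counterpart, and $\mathrm{SMI}_k-U_k/\|U_k\|$. The last has norm at most $Ck_0^{-1/16}$, by Lemma 2 and (1). By Chebyshev's inequality, all three are at most $\delta$ at all $M$ levels, except with probability $CM^2k_0^{-1/24}$. Taking $M=1$ and $k_0=k$ gives (5). □

## 4. Selection Bias

Put $\lambda=\ln m$ and $\ell=\ln\ln m$, and define

$$\alpha_m=\sqrt{2\ell},\qquad \beta_m=2\ell+\tfrac12\ln\ell-\tfrac12\ln(4\pi).$$

For fixed $x$, the level $u=(x+\beta_m)/\alpha_m$ satisfies

$$\tfrac12\lambda\,u\,\varphi(u)\to e^{-x}.\tag{7}$$

### 4.1. Bias Towards Clusterings with Fewer Clusters

**Theorem 1.** *Assume (A) and the permutation model. Let $K\in\{2,\dots,m\}$ maximize $\mathrm{SMI}_k$, or let it minimize $\pi_k$, with ties broken in any way. For all fixed $0\le s<t\le1$,*

$$c\,(t-s)-o(1)\ \le\ \Pr(m^s\le K\le m^t)\ \le\ C\,(t-s)+o(1).$$

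*Consequently $K/m\to0$ in probability, and the total variation distance between the law of $K$ and the uniform law tends to 1. Moreover, $\alpha_m\max_k\mathrm{SMI}_k-\beta_m$ is bounded in probability.*

*Proof.* Let $k_0=\lceil\lambda^{200}\rceil$, and call the levels in $[k_0,m/k_0]$ the *core*. Choose a *mesh* of $M=O(\lambda^3)$ core levels, including both ends, with consecutive ratios at most $1+\lambda^{-2}$. Put $V_k=\Gamma(T_k)/\|T_k\|$.

**Step 1: reduction to $V$.** By Lemma 2, $\|\bar G_k\|\ge c\sqrt k$ for $k\ge C$. Lemmas 2 and 3 then give, for $C\le k<l$,

$$\|\mathrm{SMI}_l-\mathrm{SMI}_k\|_4+\|V_l-V_k\|_4\le C\sqrt{(l-k)/l}.$$

By (2), the oscillation of either process over one mesh interval has fourth moment $O(\lambda^{-4})$. The largest of these oscillations is therefore $O_P(\lambda^{-1/4})$.

On the core, the bound on $L_k$ and (1) give

$$\big\|V_k-\Gamma(U_k)/\|U_k\|\big\|\le C\sqrt{k/N}\le Ck_0^{-1/2}.$$

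Applying Lemma 4 to the mesh yields

$$\max_{\text{core}}|\mathrm{SMI}_k-V_k|=O_P(\lambda^{-1/4}).\tag{8}$$

The remaining levels are covered by $O(\ell)$ intervals of the form $[k,2k]$. By (2), the maximum of $|\mathrm{SMI}|$ over each interval with $k\ge C$ has bounded fourth moment. Chebyshev's inequality handles the boundedly many smaller levels. Thus

$$\max_{\text{outside the core}}|\mathrm{SMI}_k|=O_P(\ell^{1/4}).\tag{9}$$

**Step 2: maxima of $V$.** For a fixed interval $J\subseteq[0,1]$ of length $|J|>0$, let

$$\Xi_J=\alpha_m\max\{V_k:\ k\text{ in the core},\ \ln k/\lambda\in J\}-\beta_m .$$

We claim that, for every fixed $x$,

$$\Pr(\Xi_J>x)\le C|J|e^{-x}+o(1),\qquad \Pr(\Xi_J\le x)\le\exp(-c|J|e^{-x})+o(1).\tag{10}$$

For the first bound, Lemma 3 gives $\rho_{kl}\ge1-C_1\ln(l/k)$ for a constant $C_1$. On a block of logarithmic length $1/(2C_1)$, this is at least $e^{-2C_1\ln(l/k)}$. By (T3), the maximum over such a block is stochastically smaller than $\sup_{[0,1]}\mathcal O$. There are at most $2C_1|J|\lambda+1$ blocks. A union bound with (T4) and (7) gives the claim.

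For the second bound, let $k(j)$ be the first level with $j$ active clusters. A split increases $\nu_k$ by at most one. Hence, for $j\le\kappa m/2$, the sequence $k(j)$ is increasing and $j\le k(j)\le2j/\kappa$. For $j<j'$, Lemma 3 gives

$$\rho_{k(j)k(j')}\le\min\Big\{\sqrt{1-c(1-j/j')},\ C\sqrt{j/j'}\Big\}\le(j/j')^{\gamma}$$

for some $\gamma=\gamma(\kappa)>0$. The first term handles bounded ratios $j'/j$, and the second handles large ones.

By (T3), $\max_jV_{k(j)}$ is stochastically larger than $\max_j\mathcal O(\gamma\ln j)$. The indices $j$ for which $k(j)$ enters $\Xi_J$ span a logarithmic length $(|J|+o(1))\lambda$. The times $\gamma\ln j$ have spacing $O(1/k_0)$. By the continuous form of (2), replacing this grid by an interval changes the maximum by $O_P((\lambda/k_0)^{1/4})$. Now (T4) and (7) prove the second bound.

By (10), each $\Xi_J$ is bounded in probability. Restricting it to the mesh changes it by $o_P(1)$. If two finite unions of intervals are at distance $\delta>0$, their cross-correlations are at most $Cm^{-\delta/2}$. By (T3) applied to the mesh, their maxima are asymptotically independent.

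**Step 3: the two criteria.** By (8), (9) and (10),

$$\alpha_m\max_{\ln k/\lambda\in J}\mathrm{SMI}_k-\beta_m=\Xi_J+o_P(1).\tag{11}$$

Taking $J=[0,1]$ proves the last assertion of the theorem.

We show that (11) also holds with $z_k=\Phi^{-1}(1-\pi_k)$ in place of $\mathrm{SMI}_k$. The following hold with probability tending to one.

- On the core, $\mathrm{SMI}_k\le\sqrt{3\ell}$, and (5) gives $|\pi_k-\Phi(-\mathrm{SMI}_k)|\le C\lambda^{-8}$. Also $\varphi\ge\lambda^{-2}$ on $[-1,\sqrt{3\ell}+1]$. So $|z_k-\mathrm{SMI}_k|\le C\lambda^{-6}$ when $\mathrm{SMI}_k\ge0$, and $z_k\le1$ otherwise.
- For all $k\le\lambda^{1/4}$ we have $\pi_k\ge\lambda^{-1/2}$, by a union bound and $\Pr(\pi_k\le v)\le v$.
- At all other levels outside the core, $\mathrm{SMI}_k\le\ell^{1/3}$ by (9). Then (5) gives $\pi_k\ge\Phi(-\ell^{1/3})-C\lambda^{-1/96}\ge\lambda^{-1/2}$.

In the last two cases $z_k\le\sqrt\ell$, whereas the core maximum over $J$ is $(1+o_P(1))\sqrt{2\ell}$. This proves (11) for $z_k$.

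**Step 4: the location of the maximum.** Let $J=[s,t]$. For the upper bound we may assume $|J|\le1/2$. Choose an interval $J'\subseteq[0,1]$ of length $1/5$ at positive distance from $J$. Selection inside $J$ forces $\Xi_J\ge\Xi_{J'}-o_P(1)$. Every subsequential limit $(\xi,\xi')$ of this pair has independent coordinates, so (10) gives

$$\Pr(\xi\ge\xi')\le C|J|\,Ee^{-\xi'}\le C|J|.$$

For the lower bound, let $J^\circ$ be the middle third of $J$. By (10), there is a constant $x_0$ such that the normalized maximum outside $J$ is at most $x_0$ with probability at least $1/2-o(1)$. Also $\Pr(\Xi_{J^\circ}>x_0+1)\ge c|J|-o(1)$. These two events are asymptotically independent. Together they force selection inside $J$, except with probability $o(1)$.

Finally, $\Pr(K\le m^{1-\varepsilon})\ge1-C\varepsilon-o(1)$ for every $\varepsilon>0$, while the uniform law gives this event probability $o(1)$. □

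### 4.2. The Exact Law and Interpretability

Let

$$\eta_k=\frac1k\sum_{S\in\mathbf B_k}\frac1{|S|}$$

be the reciprocal of the harmonic mean cluster size. Call the hierarchy *regular* if, for every $\varepsilon\in(0,1/2)$,

$$\max_{m^\varepsilon\le k\le m^{1-\varepsilon}}\eta_k=o\big((\ln\ln m)^{-2}\big).$$

Call it *balanced* if all clusters of each $\mathbf B_k$ have size within a fixed factor of $N/k$. Repeatedly halving a largest cluster gives an example.

A balanced hierarchy with $m\le N/2$ is regular, since $\eta_k=O(k/N)$. It also satisfies (A2) for a suitable $\kappa$, because its non-singleton clusters hold at least $N/2$ records.

**Theorem 2.** *In the setting of Theorem 1, suppose that the hierarchy is regular. Then, for $t\in(0,1)$ and $x\in\mathbb R$,*

$$\Pr(K\le m^t)\to t,\qquad \Pr\big(\alpha_m\max_k\mathrm{SMI}_k-\beta_m\le x\big)\to\exp(-e^{-x}).$$

*Proof.* Let $\zeta_1,\dots,\zeta_N$ be independent standard normal variables, independent of $\Gamma$. Set

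$$R_k=\frac{\Gamma\big(\sum_{S\in\mathbf B_k}Q_S^\circ\big)}{\sqrt{2(r-1)}}+\sum_{y=1}^N\frac{\zeta_y}{|S_k(y)|}.$$

For $k\le l$,

$$\mathrm{Cov}(R_k,R_l)=\sum_{S\in\mathbf B_k}\ \sum_{D\in\mathbf B_l,\,D\subseteq S}\frac{|D|(|D|-1)+|D|}{|S||D|}=k .$$

So $R$ is a standard Gaussian random walk, and $(R_k/\sqrt k)_k$ has the law of $(\mathcal O(\frac12\ln k))_k$. By (3),

$$\big\|\Gamma(T_k)-\sqrt{2(r-1)}\,R_k\big\|\le C\sqrt{k\eta_k}.\tag{12}$$

By (1) and regularity, the Gaussian variables $V_k-R_k/\sqrt k$ have standard deviation $o(1/\ell)$, uniformly for $m^\varepsilon\le k\le m^{1-\varepsilon}$. Their largest absolute value over the mesh in this range is $o_P(\sqrt{\ln M}/\ell)=o_P(1/\alpha_m)$. The oscillation bound of Step 1 also applies to $\mathcal O$. Thus (T4) and (7) give

$$\Pr(\Xi_J\le x)\to\exp(-|J|e^{-x})$$

for every closed interval $J\subset(0,1)$ of positive length.

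Apply this to $[\varepsilon,t-\varepsilon]$ and $[t+\varepsilon,1-\varepsilon]$, whose maxima are asymptotically independent. By (10), the omitted intervals exceed level $x$ with probability at most $C\varepsilon e^{-x}+o(1)$. Let $\varepsilon\to0$. Then $e^{-\Xi_{[0,t]}}$ and $e^{-\Xi_{(t,1]}}$ converge jointly to independent exponential variables with rates $t$ and $1-t$. The first is the smaller with probability $t$, and their minimum has rate 1. Conclude by (11). □

Theorem 2 also tells us how to read the winning score. On a regular hierarchy, the best cut is significant at asymptotic level $\delta$ when its SMI exceeds $\big(\beta_m-\ln\ln\frac1{1-\delta}\big)/\alpha_m$.

### 4.3. Comparison with the Adjusted Mutual Information

We use the normalization chosen by Romano et al. (2014):

$$\mathrm{AMI}_k=\frac{\bar G_k}{2N\Delta_k},\qquad \Delta_k=\sqrt{H(\mathbf A)H(\mathbf B_k)}-E[\mathrm{MI}(\mathbf A,\mathbf B_k)],$$

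where $H$ denotes entropy.

**Theorem 3.** *Assume (A), the permutation model and $\eta_m\to0$. Let $t\in(0,1)$.*

*(a) If $K$ maximizes $\bar G_k$, then $\Pr(K\le tm)\to\frac2\pi\arcsin\sqrt t$. If the hierarchy is balanced, the same holds for the maximizer of $\mathrm{AMI}_k$.*

*(b) If $K$ maximizes $\bar G_k-\frac km\bar G_m$, then $\Pr(K\le tm)\to t$.*

*Proof.* We have $m/N\le\eta_m\to0$, so $\|L_k\|=o(\sqrt m)$. Since $k\eta_k$ increases with $k$, the error in (12) is also $o(\sqrt m)$. Lemmas 2 and 4, with a fixed number of levels, show that the finite-dimensional laws of

$$t\mapsto\bar G_{\lceil tm\rceil}\big/\sqrt{2(r-1)m}$$

converge to those of Brownian motion. The fourth moment bound of Lemma 2 gives tightness of the linearly interpolated process in $C[0,1]$.

Brownian motion and the Brownian bridge have almost surely unique maximizers, with the arcsine and uniform laws respectively. The continuous mapping theorem gives the first part of (a), and (b).

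For a balanced hierarchy, let constants also depend on the balance factor. Then $H(\mathbf B_k)=\ln k+O(1)$ and $H(\mathbf B_k)\ge c$ for $k\ge2$, while $E[\mathrm{MI}]\le Ck/N=o(1)$. Hence $\Delta_m/\Delta_k\to1$ uniformly for $k\ge\varepsilon m$, and $\Delta_m/\Delta_k\le C(m/k)^{1/4}$ for all $k\ge2$. Applying (2) on dyadic intervals gives

$$\Big\|\max_{2\le k\le\varepsilon m}|\bar G_k|\,\Delta_m/\Delta_k\Big\|_4\le C\varepsilon^{1/4}\sqrt m .$$

So $\bar G_k\Delta_m/\Delta_k$ has the same Brownian limit, which proves the rest of (a). □

For a balanced hierarchy, $\eta_m\to0$ is equivalent to $m=o(N)$. In that case, measure bias by the Kolmogorov distance between the law of $K/m$ and the uniform law. Its limit is about $0.105$ for AMI, and it is $1$ for SMI and for the exact p-value.

The rule in (b) picks the point farthest above the chord. It is a version of the familiar "knee" heuristic (Satopää et al., 2011).

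### 4.4. Exactly Unbiased Selection and Its Running Time

We now allow any $n$ candidates $\mathbf B^1,\dots,\mathbf B^n$, nested or not.

No measure that scores each candidate separately, and is strictly increasing in MI for given margins, is unbiased for all such families. To see this, take two halvings $\mathbf B,\mathbf B'$ that cross evenly. Use as candidates $\mathbf B$ and $n-1\ge2$ variants of $\mathbf B'$, each exchanging one pair of records between the halves. All have the same margins, so the measure ranks them by MI. As $N\to\infty$ with $p$ fixed, the $G$-statistics of $\mathbf B$ and $\mathbf B'$ tend to independent $\chi^2_{r-1}$ variables, and an exchange alters $G$ by $o_P(1)$. So $\mathbf B$ wins with probability tending to $1/2$.

We therefore treat the candidates jointly, with the following **matching rule**.

1. List the observed reference together with $n-1$ independent random permutations of it, in uniformly random order.
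2. Form the $n\times n$ matrix of MI values between these references (rows) and the candidates (columns).
3. Compute a perfect matching of maximum total weight, using any deterministic solver.
4. Select the candidate matched to the observed reference.

The symmetry behind this rule is the one that makes optimal transport ranks distribution-free (Hallin et al., 2021; Deb & Sen, 2023). The rule needs neither the mean nor the variance of MI. With the Hungarian algorithm it takes $\mathcal O(n^2N+n^3)$ arithmetic operations.

**Theorem 4.** *Let $\mathbf B^K$ be the candidate selected by the matching rule.*

*(a) Under the permutation model, $\Pr(K=j)=1/n$ for every $j$. This holds for all $N$, all reference cluster sizes and all candidates.*

*(b) Fix any observed reference with $\min_ip_i\ge\kappa$, and suppose that each candidate has at most $m$ clusters. Let $I_j$ be the observed MI of candidate $j$ minus its null expectation. For $\delta\in(0,1)$ put $v=\ln(2n^2/\delta)$. With probability at least $1-\delta$,*

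$$I_K\ge\max_jI_j-C\,\frac{\sqrt{mv}+v}N .$$

*Proof.* (a) Under the null hypothesis the $n$ references are independent and identically distributed. The position of the observed one is therefore uniform and independent of the matrix. Exactly one row is matched to column $j$.

(b) Subtracting a constant from each column does not change which matchings are optimal. So we may centre every column by its null expectation.

Let $j^*$ maximize $I_j$, and suppose $K\ne j^*$. Let $I'$ be the simulated row matched to $j^*$. Exchanging the two assignments cannot increase the total weight, so

$$I_{j^*}-I_K\le I'_{j^*}-I'_K .$$

Inequality (4) uses only $\min_ip_i\ge\kappa$. By the Chernoff bound, each centred simulated entry exceeds $C(\sqrt{mv}+v)/N$ in absolute value with probability at most $2e^{-v}$. A union bound over fewer than $n^2$ entries completes the proof. □

## 5. Discussion and Conclusion

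Giving every candidate the same null distribution does not give every candidate the same chance of selection. Under (A), each doubling of the number of clusters offers a comparable opportunity for a large standardized score. SMI and the exact p-value therefore spread their choices over orders of magnitude, and asymptotically choose among a vanishing fraction of the cuts. On balanced hierarchies with $m=o(N)$, adjusting for the mean alone is much closer to unbiased. When exact unbiasedness is wanted, the matching rule provides it.

The results have three limitations:

- Theorems 1–3 are asymptotic. The error terms in Theorems 1 and 2 involve iterated logarithms, and we make no claim about their numerical accuracy for small $m$. Theorem 4 holds at every sample size.
- The limit theorems do not cover a growing number of reference clusters, or an equal-size reference with cuts made almost entirely of singletons.
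- We have not determined the selection law of SMI for dependent candidates that are not nested, such as $k$-means solutions for varying $k$. The matching rule applies to them unchanged.
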